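\documentclass[american]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Optimal dimension-free error bounds for two-layer ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error that a two-layer ReLU network with $n$ neurons can guarantee for a polynomial of given Fischer norm is determined, in the worst case over the dimension and the input distribution $\D$. For degree $k\geq2$ the $L^2(\D)$ error has order $n^{-k/(2k-2)}$, which improves on the Monte Carlo order $n^{-1/2}$ and requires only a bound on one moment of the norm of the input. The upper and lower bounds agree up to a factor exponential in $k$. Consequently, for inputs in the unit ball, the optimal rate for the RKHS of the kernel $\exp(\ip{x}{y})$ is $n^{-1/2}\exp\{-(1+o(1))(\frac12\log n\log\log n)^{1/2}\}$. We also show that functions in this RKHS can be approximated uniformly on the unit ball of any dimension at rate $(\log n/n)^{1/2}$, which is optimal up to the logarithm.
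\end{abstract}

\tableofcontents

\section{Introduction}

Most dimension-free approximation bounds for neural networks go back to \citet{barron}. One writes the target function as the expectation of a random neuron, averages $n$ independent copies, and obtains an $L^2$ error of order $n^{-1/2}$. For a given class of targets, it is natural to ask whether this rate belongs to the networks or only to the sampling argument. We answer this question for the class considered by \citet{lee2026}, in which the size of a function is read from the coefficients of its monomial expansion.

Write $\mathcal{P}_d$ for the polynomials on $\R^d$, and $\mathcal{P}_{d,k}$ for those that are homogeneous of degree $k$. If $f(x)=\sum_\alpha c_\alpha x^\alpha$, its Fischer norm is given by $\|f\|_F^2=\sum_\alpha c_\alpha^2\alpha!$, and $f_k$ denotes its component in $\mathcal{P}_{d,k}$. The main quantitative theorem of \citet{lee2026} concerns a distribution $\D$ that is sub-Gaussian with mean $0$ and variance proxy $\sigma_X^2$. It provides a ReLU network $g$ with $n$ neurons such that
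\begin{equation}\label{eq:lee}
\|f-g\|_{L^2(\D)}\leq n^{-1/2}\sum_{k\geq1}C_{d,k}\|f_k\|_F,
\end{equation}
where $C_{d,k}$ is explicit and $C_{d,k}^{1/k}$ is of the order of $\sigma_X(1+d/k)^{1/2}$. Our main result (Theorem~\ref{thm:main}) is that for an arbitrary distribution $\D$ one can achieve
\begin{equation}\label{eq:new}
\|f-g\|_{L^2(\D)}\leq\sum_{k\geq2}n^{-\frac12-\frac1{2(k-1)}}\,\frac{(Cr_k)^k}{\sqrt{k!}}\,\|f_k\|_F,\qquad r_k=\bigl(\E_\D\|X\|^{4k}\bigr)^{\frac1{4k}},
\end{equation}
with $C$ an absolute constant. The rate is thus $n^{-1}$ for quadratics, $n^{-3/4}$ for cubics, and so on. In the sub-Gaussian case the coefficients in \eqref{eq:new} are no larger than those in \eqref{eq:lee}, apart from a factor exponential in $k$. Every term of \eqref{eq:new} is optimal up to the value of $C$, already for uniform distributions on spheres (Theorem~\ref{thm:lower}). This is precise enough to identify the optimal rate when the degree is unrestricted (Theorem~\ref{thm:rkhs}). We also remove the distribution altogether: at the cost of a factor $\sqrt{\log n}$, the rate in \eqref{eq:lee} holds uniformly on a ball, with constants that do not involve $d$ (Theorem~\ref{thm:uniform}).

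Two kinds of improvement on the Monte Carlo bound are well known. For functions of bounded variation norm the optimal rate is $n^{-1/2-3/(2d)}$, also in the uniform norm \citep{bach2017,siegelxu2024,siegel2025}, and here the gain in the exponent vanishes as $d$ grows. Closer to this paper, \citet{daniely2020} obtains an error of order $(nd)^{-1/2}$ for even polynomials of bounded degree and coefficient norm, when $\D$ is supported on the unit sphere and its second moment matrix has norm $\mathcal{O}(1/d)$. For general $\D$ that bound is again $n^{-1/2}$. In the uniform norm, a greedy argument gives the dimension-free rate $n^{-1/2}$ for sums of $n$ powers of linear forms \citep{vega2005,ergur2023}, but replacing each power by a piecewise linear interpolant loses a power of $n$. Dimension-free uniform bounds for ReLU networks were obtained by \citet{safran2019} for Lipschitz radial functions, with a width exponential in a power of the inverse accuracy.

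Our approach obtains a gain like that of \citet{daniely2020} from the function instead of the distribution. A singular value decomposition splits any homogeneous polynomial into blocks in $m=1,2,4,\ldots$ variables, and the block of size $m$ carries a weight of order at most $m^{-1/2}$ (Proposition~\ref{prop:decomp}). Each block has a representation as an expectation, which can also be realized as an exact average of $(2m)^{k-1}$ terms (Lemma~\ref{lem:rep}). Large blocks can be sampled because their weights are small, while small blocks can be discretized more accurately than by sampling. The two regimes meet at $m=n^{1/(k-1)}$, which explains the exponent in \eqref{eq:new}. The size of the hardest block is therefore governed by $n$, however large $d$ may be.

\section{ReLU networks, blocks and their representations}

\subsection{Networks and gates}

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. For a degree $k\geq2$ we always write $q=k-1$, and factors that are polynomial in $k$ are absorbed into $C^k$. The closed Euclidean ball of radius $R$ about $0$ is $B_R$, and $\|Y\|_\nu=(\E|Y|^\nu)^{1/\nu}$ for a random variable $Y$.

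Let $\varsigma(y)=\max\{y,0\}$. For real $t>0$, let $\Sigma_t$ be the set of networks
\[
g(x)=a+\sum_{1\leq i\leq t}c_i\,\varsigma(\ip{v_i}{x}+b_i),\qquad a,b_i,c_i\in\R,\quad v_i\in\R^d,
\]
and define
\[
\err_t(f,\D)=\inf_{g\in\Sigma_t}\|f-g\|_{L^2(\D)},\qquad\err_t(f,B_R)=\inf_{g\in\Sigma_t}\sup_{x\in B_R}|f(x)-g(x)|.
\]
We have $\Sigma_s+\Sigma_t\subseteq\Sigma_{s+t}$, and composition with a linear map does not increase the number of neurons.

A \emph{gate} is a function $x\mapsto\ip{u}{x}\ind{\ip{v}{x}>s}$. As in \citet{daniely2020} and \citet{bubeck2020}, we use the fact that a gate is a limit of two neurons. Indeed, as $\tau\downarrow0$,
\[
\tau^{-1}\bigl\{\varsigma(\ip{v+\tau u}{x}-s-\sqrt\tau)-\varsigma(\ip{v}{x}-s-\sqrt\tau)\bigr\}
\]
converges to the gate at every $x$, and is bounded in absolute value by $|\ip{u}{x}|$. Hence a sum of $n$ gates belongs to the $L^2(\D)$ closure of $\Sigma_{2n}$ whenever $\D$ has a finite second moment.

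\subsection{Decomposition into blocks}

\begin{defn}[Block]
Let $m$ be a power of two. A block of degree $k$ and size $m$ is a polynomial
\[
p(x)=\ip{x}{Ax^{\otimes q}},\qquad x\in\R^m,
\]
where $A:(\R^m)^{\otimes q}\to\R^m$ is a linear map of operator norm at most $1$. In particular, $|p(x)|\leq\|x\|^k$.
\end{defn}

Any $f\in\mathcal{P}_{d,k}$ can be written as $f(x)=\ip{T}{x^{\otimes k}}$ for a unique symmetric tensor $T$. Counting the entries of $T$ that correspond to each monomial gives $\|f\|_F^2=k!\,\|T\|^2$, where $\|T\|$ is the Euclidean norm. By adding coordinates on which $f$ does not depend, and setting them to $0$ in the input, we may replace $d$ by a power of two $2^J<2d$. The basis in the next result is that of the higher-order singular value decomposition \citep{delathauwer2000}.

\begin{prop}\label{prop:decomp}
Let $d=2^J$, $k\geq2$ and $f\in\mathcal{P}_{d,k}$ with $\|f\|_F^2=k!$. There is an orthonormal basis of $\R^d$ with the following property. Let $P_j$ be the projection onto the span of its first $2^j$ elements, identified with $\R^{2^j}$, and let $Q_j=P_j-P_{j-1}$ with $P_{-1}=0$. Then
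\[
f(x)=\sum_{j=0}^Ja_j2^{-j/2}p_j(P_jx),\qquad a_j\geq0,\qquad\sum_{j=0}^Ja_j^2\leq5k^2,
\]
where $p_j$ is a block of degree $k$ and size $2^j$ whose map $A_j$ takes values in the range of $Q_j$.
\end{prop}

\begin{proof}
Regard $T$ as a linear map from $(\R^d)^{\otimes q}$ to $\R^d$. Its singular values $s_1\geq\cdots\geq s_d$ satisfy $\sum_is_i^2=1$, and we take the corresponding left singular vectors as the basis. Telescoping and the symmetry of $T$ give
\[
f(P_jx)-f(P_{j-1}x)=\ip{P_jx}{T_j(P_jx)^{\otimes q}},\qquad T_j=Q_jT\sum_{l=0}^qP_j^{\otimes l}\otimes P_{j-1}^{\otimes(q-l)}.
\]
The operator norm of $T_j$ is at most $k\beta_j$, where $\beta_0=s_1$ and $\beta_j=s_{2^{j-1}+1}$ for $j\geq1$. Put $a_j=k2^{j/2}\beta_j$ and $A_j=T_j/(k\beta_j)$, with $A_j=0$ if $\beta_j=0$. Summing over $j$ yields the decomposition. For $j\geq1$, there are at least $2^{j-2}$ singular values associated with the range of $Q_{j-1}$, each at least $\beta_j$, so the sum of their squares is at least $2^j\beta_j^2/4$. It follows that $\sum_j2^j\beta_j^2\leq1+4$.
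\end{proof}

\subsection{Representation of a block}

Fix a block with map $A$. Let $\xi_1,\ldots,\xi_q$ be independent and uniform on $\{-1,1\}^m$, and set
\begin{equation}\label{eq:UV}
U=A(\xi_1\otimes\cdots\otimes\xi_q),\qquad V=\frac{\xi_1+\cdots+\xi_q}{q},\qquad\kappa=\frac{2q^q}{q!}\leq2e^q.
\end{equation}
The first part of the following lemma is a polarized form of the random features of \citet{kar2012}.

\begin{lem}\label{lem:rep}
For $x,z\in\R^m$ and $\nu\geq2$, the following hold.
\begin{enumerate}
\item $Ax^{\otimes q}=\frac\kappa2\E[U\ip{V}{x}^q]=\kappa\,\E[U\varsigma(\ip{V}{x})^q]$.
\item $\|\ip{U}{z}\|_2\leq\|z\|$, $\|\ip{U}{z}\|_\nu\leq\nu^{q/2}\|z\|$ and $\|\ip{V}{x}^q\|_\nu\leq\nu^{q/2}\|x\|^q$.
\item There are $N=(2m)^q$ dependent random pairs $(U_i,V_i)$, each distributed as $(U,V)$, such that for every realization and every $x$, Part 1 remains true when $\E$ is replaced by the average over these pairs.
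\end{enumerate}
\end{lem}

\begin{proof}
For Part 1 we use only that the $\xi_l$ are independent and symmetric, with identity covariance. Expand $(\sum_l\ip{\xi_l}{x})^q$, multiply by $\xi_1\otimes\cdots\otimes\xi_q$ and take expectations. By symmetry, a term of the expansion contributes only if each index $l$ occurs in it an odd number of times, hence exactly once. There are $q!$ such terms, and each contributes $x^{\otimes q}$. This gives the first identity. The second holds because $((-1)^qU,-V)$ has the same distribution as $(U,V)$.

The variable $\ip{U}{z}$ is a polynomial of degree $q$ in independent signs, with second moment $\|A^Tz\|^2\leq\|z\|^2$. The variable $\ip{V}{x}$ has degree $1$ and second moment $\|x\|^2/q$. Part 2 follows from the hypercontractive inequality $\|Y\|_\nu\leq(\nu-1)^{l/2}\|Y\|_2$ for polynomials $Y$ of degree $l$ in independent signs \citep[Theorem~9.21]{odonnell2014}, used with exponent $\nu q$ for $\ip{V}{x}$.

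For Part 3, let $\mathcal{R}$ consist of the rows of an $m\times m$ Hadamard matrix and their negatives. To each $(h_1,\ldots,h_q)\in\mathcal{R}^q$ associate the pair obtained from \eqref{eq:UV} on replacing each $\xi_l$ by the entrywise product $h_l\odot\xi_l$. Every such pair is distributed as $(U,V)$. If instead the $\xi_l$ are fixed and $(h_1,\ldots,h_q)$ is uniform on $\mathcal{R}^q$, then the vectors $h_l\odot\xi_l$ are independent and symmetric with identity covariance, so the proof of Part 1 applies.
\end{proof}

To discretize the power in Lemma~\ref{lem:rep} we use stratified sampling, a device applied to networks by \citet{makovoz1996} and \citet{klusowski2018}. Here only the threshold is stratified. Let $\Lambda(z)=z/(1-z)$ for $z\in(0,1)$, so that $\Lambda'=(1+\Lambda)^2$ and $\Lambda''=2(1+\Lambda)^3$.

\begin{lem}\label{lem:strat}
Let $Z_1,\ldots,Z_M$ be independent, with $Z_i$ uniform on $(\frac{i-1}M,\frac iM)$, and define
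\[
\psi_M(y)=\frac1M\sum_{i=1}^M\Lambda'(Z_i)\ind{y>\Lambda(Z_i)^{1/q}},\qquad\chi_M(y)=\frac2M\sum_{i=1}^M\Lambda'(Z_i)\,\varsigma(y-\Lambda(Z_i)).
\]
Then for every $y\in\R$ we have $0\leq\psi_1(y)\leq(1+|y|^q)^2$, and
\begin{align*}
\E\psi_M(y)&=\varsigma(y)^q,&\var\psi_M(y)&\leq4(1+|y|^q)^4M^{-2},\\
\E\chi_M(y)&=\varsigma(y)^2,&\var\chi_M(y)&\leq36(1+|y|)^8M^{-3}.
\end{align*}
\end{lem}

\begin{proof}
Both variables have the form $M^{-1}\sum_i\varphi(Z_i)$. The mean is $\int_0^1\varphi$, which is evaluated by substituting $s=\Lambda(z)$. The variance is at most $M^{-2}\sum_io_i^2$, where $o_i$ is the oscillation of $\varphi$ on the $i$th interval. For $\psi_M$, the function $\varphi$ is nonnegative, increases to at most $(1+|y|^q)^2$ and then vanishes, so $\sum_io_i\leq2(1+|y|^q)^2$. For $\chi_M$, the function $\varphi$ is continuous and vanishes where $\Lambda\geq y$. Elsewhere $|\varphi'|\leq2\Lambda''|y|+2(\Lambda')^2\leq6(1+|y|)^4$, so $o_i\leq6(1+|y|)^4/M$.
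\end{proof}

\section{Quantitative $L^2$ error bounds}

We can now state the principal result. For $X\sim\D$, recall that $r_k=(\E\|X\|^{4k})^{1/(4k)}$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\geq1$, $f\in\mathcal{P}_d$, and let $\D$ be any distribution on $\R^d$ with $r_k<\infty$ for $k\leq\deg f$. Then for every $n\geq2$,
\[
\err_n(f,\D)\leq\sum_{k=2}^{\deg f}\frac{(Cr_k)^k}{\sqrt{k!}}\,n^{-\frac{k}{2(k-1)}}\,\|f_k\|_F.
\]
\end{thm}

\begin{proof}
Since $y=\varsigma(y)-\varsigma(-y)$, two neurons represent $f_0+f_1$ exactly. For each $k\geq2$, apply Proposition~\ref{prop:homog} below to $f_k$ with $t=2^{-k}n$. This uses at most $2+n/2\leq n$ neurons in total if $n\geq4$, and only the first two if $n<4$. As $k/(2q)\leq1$, we have $t^{-k/(2q)}\leq2^kn^{-k/(2q)}$, and the triangle inequality gives the result.
\end{proof}

\begin{rem}\label{rem:subg}
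Suppose, as in \citet{lee2026}, that $\mathbb{P}(\ip{X}{u}\geq s)\leq\exp\{-s^2/(2\sigma_X^2)\}$ for all unit vectors $u$ and all $s>0$. A union bound over a $\frac12$-net of the sphere gives $\mathbb{P}(\|X\|\geq2s)\leq5^d\exp\{-s^2/(2\sigma_X^2)\}$, and hence
\[
r_k\leq C\sigma_X\sqrt{d+k},\qquad\frac{r_k^k}{\sqrt{k!}}\leq(C\sigma_X)^k\Bigl(1+\frac dk\Bigr)^{k/2}.
\]
Theorem~\ref{thm:main} therefore multiplies the degree $k$ term of \eqref{eq:lee} by at most $C^kn^{-1/(2k-2)}$. The gain is larger when the variance of $X$ is spread unevenly, since $r_k$ can then be much smaller than $\sigma_X\sqrt d$. We have not optimized $C$, so \eqref{eq:lee} may be numerically smaller when $n$ is small in relation to the degree.
\end{rem}

We first bound the error for one block, and then share the neurons among the blocks.

\begin{lem}\label{lem:blockL2}
Let $p$ be a block of degree $k$ and size $m$, and let $\D$ be a distribution on $\R^m$ with $r_k\leq1$. With $\gamma=\max\{1/2,1/q\}$, we have for all $t>0$,
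\[
\err_t(p,\D)\leq C^kt^{-1/2}\min\{1,(m^q/t)^\gamma\}.
\]
\end{lem}

\begin{proof}
Define $\Gamma(x)=\E[\ip{U}{x}^2(1+|\ip{V}{x}|^q)^4]$. By Cauchy--Schwarz and Lemma~\ref{lem:rep},
\[
\Gamma(x)\leq4^q\|x\|^2(1+8^{q/2}\|x\|^q)^4.
\]
Since $2+4q\leq4k$, it follows that $\int\Gamma\,{\rm d}\D\leq C^k$. In each construction below we bound $\E|\hat p(x)-p(x)|^2$ for fixed $x$. Integration with respect to $\D$ then shows that some realization of $\hat p$ has the stated error.

We first show that $\err_t(p,\D)\leq C^kt^{-1/2}$. For $t<2$ the zero network suffices, because $\|p\|_{L^2(\D)}\leq1$. Otherwise let $n=\lfloor t/2\rfloor$, take independent copies $(U_i,V_i,\psi_1^{(i)})$ of $(U,V,\psi_1)$ with $\psi_1$ independent of $(U,V)$, and set
\[
\hat p(x)=\frac\kappa n\sum_{i=1}^n\ip{U_i}{x}\,\psi_1^{(i)}(\ip{V_i}{x}).
\]
This is a sum of $n$ gates. By Lemmas~\ref{lem:rep} and \ref{lem:strat}, it has mean $p(x)$ and variance at most $\kappa^2\Gamma(x)/n$, as required.

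Let $N=(2m)^q$. If $t<2N$ then $m^q/t>2^{-k}$, and the bound just proved is sufficient. Suppose that $t\geq2N$, and put $M=\lfloor t/(2N)\rfloor\geq t/(4N)$. Let $(U_i,V_i)$ now be the $N$ pairs from Part 3 of Lemma~\ref{lem:rep}. All copies of $\psi_M$ and $\chi_M$ below are independent of these pairs and of each other.

If $q\geq2$, take the sum of $NM\leq t/2$ gates
\[
\hat p(x)=\frac\kappa N\sum_{i=1}^N\ip{U_i}{x}\,\psi_M^{(i)}(\ip{V_i}{x}).
\]
Conditional on the pairs, the summands are independent and the mean of $\hat p(x)$ is exactly $p(x)$. Each pair has the distribution of $(U,V)$, so Lemma~\ref{lem:strat} gives $\E|\hat p(x)-p(x)|^2\leq4\kappa^2\Gamma(x)/(NM^2)$. The error is at most $C^k\sqrt N/t$, which is the claim with $\gamma=1/2$.

If $q=1$, the family of pairs is invariant under $(U_i,V_i)\mapsto(-U_i,-V_i)$ by construction, so
\[
p(x)=\frac1N\sum_{i=1}^N\ip{U_i}{x}\ip{V_i}{x}=\frac1{2N}\sum_{i=1}^N\bigl\{\varsigma(\ip{V_i+U_i}{x})^2-\varsigma(\ip{V_i-U_i}{x})^2\bigr\}.
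\]
Replace each of the $2N$ occurrences of $\varsigma(\cdot)^2$ by its own copy of $\chi_M$. The resulting network $\hat p$ has $2NM\leq t$ neurons. The same conditioning gives
\[
\E|\hat p(x)-p(x)|^2\leq\frac{18}{NM^3}\max_\pm\E(1+|\ip{V\pm U}{x}|)^8\leq\frac{C(1+\|x\|)^8}{NM^3}.
\]
As $4k=8$, the error is at most $CNt^{-3/2}$, which is the claim with $\gamma=1$.
\end{proof}

\begin{prop}\label{prop:homog}
Let $k\geq2$, $f\in\mathcal{P}_{d,k}$ and $r_k<\infty$. Then for all $t>0$,
\[
\err_t(f,\D)\leq\frac{(Cr_k)^k}{\sqrt{k!}}\,\|f\|_F\,\min\bigl\{t^{-k/(2q)},\ d^{q/4}t^{-3/4}\bigr\}.
\]
\end{prop}

\begin{proof}
By homogeneity we may assume that $r_k=1$ and $\|f\|_F^2=k!$. Then $f$ is itself a block of size less than $2d$. The second bound follows from Lemma~\ref{lem:blockL2}, because $\min\{1,y^\gamma\}\leq y^{1/4}$ for $y>0$.

For the first bound, use Proposition~\ref{prop:decomp}, and set $\theta_j=2^jt^{-1/q}$ and $\omega_j=\min\{\theta_j,\theta_j^{-1}\}$. Comparison with two geometric series shows that $\sum_j\omega_j^{1/4}\leq\sum_j\omega_j^{1/8}\leq C$. We can therefore choose $\lambda_j=c\,\omega_j^{1/4}$ with $\sum_j\lambda_j\leq1$, and allocate $\lambda_jt$ neurons to $p_j$. Lemma~\ref{lem:blockL2} applies to the distribution of $P_jX$. Using $\gamma\geq1/q$, $\lambda_j\leq1$ and $a_j\leq\sqrt5k$, we obtain
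\begin{align*}
\err_t(f,\D)&\leq C^k\sum_j2^{-j/2}(\lambda_jt)^{-1/2}\min\{1,2^j(\lambda_jt)^{-1/q}\}\\
&\leq C^kt^{-\frac12-\frac1{2q}}\sum_j\lambda_j^{-3/2}\,\theta_j^{-1/2}\min\{1,\theta_j\}\\
&=C^kt^{-k/(2q)}\,c^{-3/2}\sum_j\omega_j^{1/8},
\end{align*}
and the last sum is bounded by an absolute constant.
\end{proof}

\section{Uniform error bounds}

The same blocks lead to a single network that is accurate at every point of a ball.

\begin{thm}\label{thm:uniform}
There is an absolute constant $C$ such that for all $d\geq1$, $f\in\mathcal{P}_d$, $R>0$ and $n\geq2$,
\[
\err_n(f,B_R)\leq\sqrt{\frac{\log n}{n}}\sum_{k\geq2}\frac{(CR)^k}{\sqrt{k!}}\|f_k\|_F\leq e^{C^2R^2/2}\,\|f\|_F\sqrt{\frac{\log n}{n}}.
\]
\end{thm}

For a block of size $m$, uniformity costs a factor $\sqrt m$, and this is cancelled by the weight $m^{-1/2}$ in Proposition~\ref{prop:decomp}. We approximate the vector $Ax^{\otimes q}$, so that the errors made in different blocks are orthogonal.

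\begin{lem}\label{lem:blockunif}
Let $A$ be the map of a block of degree $k$ and size $m$, and let $t>0$. There is a function $G$ from $\R^m$ to the range of $A$ such that $x\mapsto\ip{x}{G(x)}$ belongs to $\Sigma_t$ and
\[
\sup_{x\in B_1}\|Ax^{\otimes q}-G(x)\|\leq C^k\Bigl\{\Bigl(\frac mt\Bigr)^{1/2}+\Bigl(\frac{m\log(em)}t\Bigr)^{3/5}\Bigr\}.
\]
\end{lem}

\begin{proof}
If $t<4m\log(em)$, take $G=0$. Otherwise let $n=\lfloor t/2\rfloor\geq t/4$. Lemma~\ref{lem:emp} in Appendix~\ref{sec:emp} supplies a random function
\[
G_0(x)=\sum_{i=1}^nu_i\ind{\ip{V_i}{x}>S_i},
\]
with each $u_i$ in the range of $A$, such that $\sup_{B_2}\|Ax^{\otimes q}-G_0(x)\|\leq\epsilon$ with positive probability. Here $\epsilon$ has the form of the claimed bound.

Almost surely, whenever some of the equations $\ip{V_i}{x}=S_i$ have a common solution, the corresponding $V_i$ are linearly independent. To see this, condition on the $V_i$ and fix a nontrivial relation $\sum_ic_iV_i=0$ for each dependent subfamily. A common solution would force $\sum_ic_iS_i=0$, which has probability zero because the $S_i$ are independent of the $V_i$ and have a joint density. We fix a realization with both properties.

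For $\tau>0$, let
\[
\theta_i^\tau(x)=\int_0^1\ind{\ip{V_i+\lambda\tau u_i}{x}>S_i}\,{\rm d}\lambda,\qquad G_\tau(x)=\sum_{i=1}^n\theta_i^\tau(x)u_i.
\]
Then
\[
\ip{x}{G_\tau(x)}=\frac1\tau\sum_{i=1}^n\bigl\{\varsigma(\ip{V_i+\tau u_i}{x}-S_i)-\varsigma(\ip{V_i}{x}-S_i)\bigr\}
\]
is a network with $2n\leq t$ neurons. It suffices to prove that
\[
\limsup_{\tau\downarrow0}\sup_{x\in B_1}\|Ax^{\otimes q}-G_\tau(x)\|\leq\epsilon.
\]
By compactness, we need only consider sequences $\tau_l\to0$ and $x_l\to x\in B_1$ along which $\theta^{\tau_l}(x_l)$ converges to some $\theta\in[0,1]^n$. Let $I=\{i:\ip{V_i}{x}=S_i\}$. For $i\notin I$ we have $\theta_i=\ind{\ip{V_i}{x}>S_i}$. Since $(V_i)_{i\in I}$ is linearly independent, the indicators with $i\in I$ take every possible pattern of values at points arbitrarily close to $x$. By continuity of $x\mapsto Ax^{\otimes q}$, the inequality $\|Ax^{\otimes q}-\sum_i\theta_i'u_i\|\leq\epsilon$ holds for every $\theta'\in\{0,1\}^n$ that agrees with $\theta$ outside $I$. By convexity it holds for $\theta$ itself.
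\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The second inequality is Cauchy--Schwarz. For the first, allocate neurons to the degrees as in the proof of Theorem~\ref{thm:main}, and write $t=2^{-k}n$ and $\ell=\log(en)$. By homogeneity, it is enough to show that $\err_t(f,B_1)^2\leq C^k\ell/t$ when $f\in\mathcal{P}_{d,k}$ and $\|f\|_F^2=k!$.

Use Proposition~\ref{prop:decomp}, and put $\omega_j=2^j\ell/t$. There are at most $2\ell$ indices with $\omega_j\leq1$, and they satisfy $\log(e2^j)\leq\ell$. To each of them allocate
\[
t_j=c\,t\,\bigl(a_j^2/k^2+\omega_j^{1/6}\bigr)
\]
neurons, with $c$ small enough that $\sum_jt_j\leq t$. Let $G_j$ be the function provided by Lemma~\ref{lem:blockunif} for $A_j$ and $t_j$, and let $\epsilon_j$ be its uniform error. Since $2^j\ell/t_j\leq\omega_j^{5/6}/c$,
\[
a_j^22^{-j}\epsilon_j^2\leq C^k\Bigl(\frac{a_j^2}{t_j}+a_j^22^{-j}\omega_j\Bigr)\leq C^k\,\frac{1+a_j^2\ell}{t}.
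\]
If $\omega_j>1$, take $G_j=0$. Then $\epsilon_j\leq1$ and $a_j^22^{-j}\epsilon_j^2\leq a_j^2\ell/t$.

The function $g(x)=\sum_ja_j2^{-j/2}\ip{P_jx}{G_j(P_jx)}$ belongs to $\Sigma_t$, and
\[
f(x)-g(x)=\Bigl\langle x,\ \sum_ja_j2^{-j/2}\bigl\{A_j(P_jx)^{\otimes q}-G_j(P_jx)\bigr\}\Bigr\rangle.
\]
The $j$th summand lies in the range of $Q_j$, so the summands are orthogonal. For $x\in B_1$ we conclude that $|f(x)-g(x)|^2\leq\sum_ja_j^22^{-j}\epsilon_j^2\leq C^k\ell/t$.
\end{proof}

\section{Lower bounds}

The following result shows that each term in Theorem~\ref{thm:main} is optimal up to the value of $C$, and that the same holds for Theorem~\ref{thm:uniform} apart from the factor $\sqrt{\log n}$. No restriction is placed on the weights.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $k\geq2$ and $n\geq1$.
\begin{enumerate}
\item For $d=\lceil400kn^{1/(k-1)}\rceil$ and $\D={\rm Uniform}(S^{d-1})$, there is a nonzero $f\in\mathcal{P}_{d,k}$ with
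\[
\err_n(f,\D)\geq\frac{c^k}{\sqrt{k!}}\,n^{-\frac k{2(k-1)}}\,\|f\|_F.
\]
The bound remains true if each neuron may use its own continuous activation function.
\item There is a nonzero $f\in\mathcal{P}_{n+2,k}$ with $\err_n(f,B_1)\geq c^k(k!\,n)^{-1/2}\|f\|_F$.
\end{enumerate}
\end{thm}

The distribution in Part 1 has $r_k=1$ and is sub-Gaussian with $\sigma_X^2=1/d$, so the hypothesis of \eqref{eq:lee} does not permit a better rate. The proof follows the method of \citet{maiorov1999}, which is to count sign patterns. We use the bound of \citet[Theorem~3]{warren1968}: $D$ real polynomials of degree at most $k+1$ in $L\leq D$ variables take at most $\{4e(k+1)D/L\}^L$ sign patterns in $\{-1,1\}^D$. The same bound holds if zero is counted as negative. Indeed, one may choose a point for each pattern and subtract a sufficiently small positive constant from all of the polynomials.

\begin{proof}
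For Part 1, let $h_1,\ldots,h_D$ be an $L^2(\D)$-orthonormal basis of the harmonic polynomials in $\mathcal{P}_{d,k}$. Square-free monomials are harmonic, so $D\geq\binom dk\geq(d/k)^k$. With $L=n(d+1)$,
\[
\rho:=\frac DL\geq\frac{(d/k)^q}{2kn}\geq\frac{400^q}{2k}\geq50k.
\]
Let $g=\sum_{i=1}^n\varphi_i(\ip{w_i}{\cdot})$, where the $w_i$ are unit vectors and the $\varphi_i$ are continuous. By the Funk--Hecke formula \citep[Theorem~2.22]{atkinson2012}, there are numbers $\lambda_1,\ldots,\lambda_n$ such that
\[
\ip{g}{h_a}_{L^2(\D)}=\sum_{i=1}^n\lambda_ih_a(w_i),\qquad a=1,\ldots,D.
\]
These are polynomials of degree $k+1$ in the $L$ variables $(\lambda_i,w_i)$. As $g$ varies, they take at most $\{4e(k+1)\rho\}^L$ sign patterns. This is less than $e^{D/8}$, because $\log\{4e(k+1)\rho\}<\rho/8$ when $\rho\geq50k$ and $k\geq2$.

By Hoeffding's inequality, a uniform element of $\{-1,1\}^D$ differs from a given pattern in at most $D/4$ places with probability at most $e^{-D/8}$. Hence some $\varepsilon\in\{-1,1\}^D$ differs from each attainable pattern in more than $D/4$ places. In each such place $|\varepsilon_a-\ip{g}{h_a}_{L^2(\D)}|\geq1$. For $f=\sum_a\varepsilon_ah_a$, Bessel's inequality therefore gives $\|f-g\|_{L^2(\D)}^2\geq D/4$ for every $g$. On the other hand, since $f$ is harmonic, \citet[Theorem~5.14]{axler2001} gives
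\[
\|f\|_F^2=d(d+2)\cdots(d+2k-2)\,\|f\|_{L^2(\D)}^2\leq(403k)^kn^{k/q}D.
\]
Part 1 follows, using $k^k\leq e^kk!$.

For Part 2, label the coordinates $x_0,\ldots,x_{n+1}$ and take $f(x)=x_0^{k-2}\sum_{i=1}^{n+1}x_i^2$, so that $\|f\|_F^2=2(n+1)(k-2)!$. Given $g\in\Sigma_n$, choose a unit vector $w$ orthogonal to the coordinate vector $e_0$ and to the $n$ weight vectors of $g$. The points $e_0/\sqrt2$ and $(e_0+w)/\sqrt2$ lie in $B_1$. The network takes the same value at both, while the values of $f$ differ by $2^{-k/2}$. The uniform error is therefore at least $2^{-k/2-1}$.
\end{proof}

\section{Optimal rates for the RKHS of the exponential kernel}

Let $\mathcal{F}_d$ be the space of power series $f=\sum_{k\geq0}f_k$ on $\R^d$ with $\|f\|_F^2=\sum_k\|f_k\|_F^2<\infty$. This is the reproducing kernel Hilbert space (RKHS) of $\exp(\ip{x}{y})$. For sub-Gaussian $\D$ with $\sigma_X^2=1/d$, \citet{lee2026} gives an error bound of order $n^{-1/2}\|f\|_F$ for a network multiplied by a fixed Gaussian function. We can now determine the optimal rate for ordinary networks.

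Call a distribution on $\R^d$ \emph{admissible} if it is supported in $B_1$, or if it is sub-Gaussian with $\sigma_X^2\leq1/d$ and $d\geq d_0$. Here $d_0$ is an absolute constant, fixed in the proof below.

\begin{thm}\label{thm:rkhs}
Let $\mathcal{E}_n$ be the supremum of $\err_n(f,\D)$ over all $d$, all admissible $\D$ and all $f\in\mathcal{F}_d$ with $\|f\|_F\leq1$. Let $\mathcal{E}_n^\infty$ be the supremum of $\err_n(f,B_1)$ over the same $d$ and $f$. Then, as $n\to\infty$,
\[
\mathcal{E}_n=\frac1{\sqrt n}\exp\Bigl\{-(1+o(1))\sqrt{\tfrac12\log n\,\log\log n}\Bigr\},
\]
and $c\,n^{-1/2}\leq\mathcal{E}_n^\infty\leq C(\log n/n)^{1/2}$ for all $n\geq2$.
\end{thm}

\begin{proof}
We have $|f_k(x)|\leq\|f_k\|_F\|x\|^k/\sqrt{k!}$, so the partial sums of $f$ converge uniformly on $B_1$. The statement about $\mathcal{E}_n^\infty$ follows from Theorems~\ref{thm:uniform} and \ref{thm:lower}.

If $\D$ is supported in $B_1$, then $r_k\leq1$ for all $k$. In the sub-Gaussian case, Remark~\ref{rem:subg} gives $r_k\leq C$ for $k\leq d$ and $r_k^k/\sqrt{k!}\leq C^kd^{-k/2}$ for $k>d$. For $d_0$ large enough, the partial sums thus converge in $L^2(\D)$ as well, and it suffices to consider polynomials. Allocate $2^{-k}n$ neurons to $f_k$ as before. In the sub-Gaussian case with $k>d$, the second bound of Proposition~\ref{prop:homog} gives an error of at most $C^kd^{-k/4}n^{-3/4}$. These errors sum to at most $n^{-3/4}$ once $d_0\geq(2C)^4$. For all other terms use the first bound. Together with Theorem~\ref{thm:lower}, this yields
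\[
\Phi_n(c)\leq\sqrt n\,\mathcal{E}_n\leq\Phi_n(2C)+n^{-1/4},\qquad\Phi_n(b)=\max_{k\geq2}\frac{b^k}{\sqrt{k!}}\,n^{-\frac1{2(k-1)}}.
\]
It remains to show that for each fixed $b>0$, with $\ell=\log n$,
\[
-2\log\Phi_n(b)=\min_{k\geq2}\Bigl\{\log k!-2k\log b+\frac\ell{k-1}\Bigr\}=(1+o(1))\sqrt{2\ell\log\ell}.
\]
The choice $k=\lceil(2\ell/\log\ell)^{1/2}\rceil$ gives the upper bound, by Stirling's formula. If $k\leq\sqrt\ell/\log\ell$, the expression in braces is at least $\sqrt\ell\log\ell-b^2$, which is of larger order. If $k>\sqrt\ell/\log\ell$, it is at least $(\frac12-o(1))k\log\ell+\ell/k$ uniformly in $k$, and the arithmetic-geometric mean inequality gives the lower bound.
\end{proof}

\section{Discussion}

For targets measured by the Fischer norm, the Monte Carlo rate is not optimal in $L^2(\D)$, even in the worst case over dimensions and distributions. It can be improved by a power of $n$ at every fixed degree. On the whole RKHS it can be improved by more than any power of $\log n$, but not by a power of $n$. In the uniform norm the exponent $1/2$ is the correct one at every degree $k\geq2$.

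We do not know whether the factor $\sqrt{\log n}$ in Theorem~\ref{thm:uniform} is necessary. In the proof it comes from sharing the neurons among about $\log n$ blocks, all of which may be equally difficult. Our networks also have large outer weights, since each gate is realized by a finite difference, and it would be useful to know which rates survive a constraint on the weights. Finally, the construction adapts its directions to the singular vectors of the coefficient tensors of $f$. Whether training finds a comparable allocation of neurons has not been studied here.

\appendix

\section{Uniform error of a random sum of gates}\label{sec:emp}

Write $\E_n$ for the average over $n$ independent copies. We use three standard inequalities.

First, let $\mathcal{C}$ be a pointwise measurable class of events with VC dimension at most $v\geq1$, each of probability at most $\pi\in(0,1]$. Then
\begin{equation}\label{eq:vc}
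\E\sup_{E\in\mathcal{C}}|(\E_n-\E)\mathbf{1}_E|\leq C\Bigl\{\sqrt{\frac{v\pi\log(e/\pi)}n}+\frac{v\log(e/\pi)}n\Bigr\}.
\end{equation}
This is \citet[Corollary~5.1]{cck2014} with envelope $1$, combined with the covering number bound of \citet[Theorem~2.6.4]{vdvw1996}.

Second, let $Y$ be a random vector in $\R^m$ with $\|Y\|^2\leq\beta$. The matrix Bernstein inequality \citep[Section~1.6]{tropp2015} gives, in operator norm,
\begin{equation}\label{eq:bern}
\E\|(\E_n-\E)YY^T\|\leq C\Bigl\{\sqrt{\frac{\beta\|\E YY^T\|\log(em)}n}+\frac{\beta\log(em)}n\Bigr\}.
\end{equation}

Third, if $H$ is $\lambda$-Lipschitz and $H(0)=0$, then symmetrization and the contraction principle \citep[Theorem~4.12]{ledoux1991} give
\begin{equation}\label{eq:contr}
\E\sup_{z\in B_1}|(\E_n-\E)H(\ip{Y}{z})|\leq4\lambda\sqrt{\E\|Y\|^2/n}.
\end{equation}

Fix a block, and let $U$, $V$ and $\kappa$ be as in \eqref{eq:UV}. Let $Z$ be uniform on $(0,1)$ and independent of $(U,V)$, and put $W=\Lambda'(Z)$ and $S=\Lambda(Z)^{1/q}$. The proof below applies \eqref{eq:vc} to level sets, as is usual for VC-major classes \citep[see, e.g.,][]{baraud2016}, and controls the largest values separately.

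\begin{lem}\label{lem:emp}
Let $\delta=m/n$ and assume that $\eta=\delta\log(em)\leq1$. Define $L=\eta^{-1/60}$ and $Y=WU\ind{W\leq L,\ \|U\|\leq L\sqrt m}$. Then
\[
\E\sup_{x\in B_2}\bigl\|Ax^{\otimes q}-\kappa\,\E_n\bigl[Y\ind{\ip{V}{x}>S}\bigr]\bigr\|\leq C^k\bigl(\delta^{1/2}+\eta^{3/5}\bigr).
\]
\end{lem}

\begin{proof}
We express the norm as a supremum of inner products with $z\in B_1$. Write $I_x=\ind{\ip{V}{x}>S}$, $Y_z=\ip{Y}{z}$ and $D_x=(1+|\ip{V}{x}|^q)^2$. Lemmas~\ref{lem:rep} and \ref{lem:strat} give $Ax^{\otimes q}=\kappa\E[WUI_x]$ and $WI_x\leq D_x$. By Part 2 of Lemma~\ref{lem:rep}, with the Minkowski and H\"older inequalities, there is $K\leq C^k$ such that for all $x\in B_2$ and $z\in B_1$,
\begin{equation}\label{eq:mom}
\|D_x\|_{120}\leq K,\qquad\bigl\|\,\|U\|\,\bigr\|_{120}\leq K\sqrt m,\qquad\|W\ip{U}{z}I_x\|_4\leq K.
\end{equation}

\emph{Bias.} By the Cauchy--Schwarz and Markov inequalities,
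\[
\bigl|\E[(W\ip{U}{z}-Y_z)I_x]\bigr|\leq K\bigl\{\mathbb{P}(D_x>L)+\mathbb{P}(\|U\|>L\sqrt m)\bigr\}^{1/2}\leq C^kL^{-60}=C^k\eta.
\]
It remains to bound the expected supremum of $|(\E_n-\E)Y_zI_x|$. Let $b=2\eta^{-1/3}$ and $E(x,z,s)=\{Y_z>s,\ I_x=1\}$. Then
\begin{equation}\label{eq:layer}
\Bigl|Y_zI_x-\int_0^b\bigl(\mathbf{1}_{E(x,z,s)}-\mathbf{1}_{E(x,-z,s)}\bigr)\,{\rm d}s\Bigr|\leq\varsigma(|Y_z|-b).
\end{equation}

\emph{Levels below $b$.} Fix $s>0$. The events $E(x,z,s)$ are intersections of two open half-spaces for the vector $(Y,V,S)\in\R^{2m+1}$, and form a pointwise measurable class of VC dimension at most $Cm$. By \eqref{eq:mom}, each has probability at most $\pi_s=\min\{1,(K/s)^4\}$. Apply \eqref{eq:vc} with $\pi=\max\{\eta,\pi_s\}$. Using $\delta\leq\eta$ and $\pi\log(e/\pi)\leq C\pi^{3/4}$, we find
\[
\E\sup_{x,z}|(\E_n-\E)\mathbf{1}_{E(x,z,s)}|\leq C\bigl\{\delta^{1/2}\min\{1,(K/s)^{3/2}\}+\eta\log(e/\eta)\bigr\}.
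\]
The integral in \eqref{eq:layer} therefore contributes at most
\[
C\bigl\{K\delta^{1/2}+b\eta\log(e/\eta)\bigr\}\leq C^k\bigl(\delta^{1/2}+\eta^{3/5}\bigr).
\]

\emph{Levels above $b$.} Let $\rho=\eta^{-1/6}\leq b/2$, so that $\varsigma(|y|-b)\leq\frac2b\,\varsigma(|y|-\rho)^2$ for all $y$. The function $H(y)=y^2-\varsigma(|y|-\rho)^2$ is $2\rho$-Lipschitz and vanishes at $0$. For $z\in B_1$,
\[
\E_n\varsigma(|Y_z|-\rho)^2\leq\E\varsigma(|Y_z|-\rho)^2+\|(\E_n-\E)YY^T\|+|(\E_n-\E)H(Y_z)|.
\]
Since $|Y_z|\leq L|\ip{U}{z}|$, the first term is at most $\rho^{-2}\E Y_z^4\leq C^kL^4\eta^{1/3}$. We have $\|Y\|^2\leq L^4m$ and $\|\E YY^T\|\leq L^2$, so by \eqref{eq:bern} the second term has expectation at most $CL^4\eta^{1/2}$. Finally $\E\|Y\|^2\leq L^2m$, so by \eqref{eq:contr} the expected supremum of the third term is at most $8\rho L\delta^{1/2}\leq8L\eta^{1/3}$. Multiplying by $2/b=\eta^{1/3}$, we obtain
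\[
\E\sup_{z\in B_1}\E_n\varsigma(|Y_z|-b)\leq C^kL^4\eta^{2/3}=C^k\eta^{3/5}.
\]
By Jensen's inequality, $\sup_{z\in B_1}\E\varsigma(|Y_z|-b)$ satisfies the same bound. Adding the contributions and multiplying by $\kappa\leq2e^q$ completes the proof.
\end{proof}

\end{document}
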